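\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\M}{M}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Fair Clustering by Averaging over Colors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In fair clustering, the input points come in $\ell$ colors of equal size, and each cluster has to contain the same number of points of every color.

B\"ohm, Fazzone, Leonardi and Schwiegelshohn (2020) proved that an $\alpha$-approximation for unconstrained $k$-clustering yields an $(\alpha+2)$-approximation for fair $k$-clustering. Their proof identifies a color that is both close to the other colors and cheap to cluster.

We prove their theorem by averaging one triangle inequality over all pairs of colors. No color is singled out, and no distances between colors are needed. The argument is the same for every metric and every exponent $1\le p\le\infty$. It also shows that any $k$-clustering can be made exactly fair, without changing its centers, at an additional cost of at most twice the fair optimum.
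\end{abstract}

\section{Introduction}

A clustering that minimizes distances may split a population along a protected attribute. Chierichetti, Kumar, Lattanzi and Vassilvitskii~\cite{CKLV17} proposed to rule this out by coloring the points according to the attribute and asking for balanced clusters. They obtained constant approximation ratios for two colors.

For any number of equally large colors, B\"ohm, Fazzone, Leonardi and Schwiegelshohn~\cite{BFLS20} reduced the fair problem to the unconstrained one. The purpose of this paper is to give a simpler proof of their result.

\subsection{Our Contribution}

\begin{theorem}[Informal, see Theorem~\ref{thm:main}; due to~\cite{BFLS20}]
Requiring exact balance among any number of colors raises the approximation ratio of $k$-clustering from $\alpha$ to at most $\alpha+2$.
\end{theorem}

The proof in~\cite{BFLS20} has two stages. The first approximates a fair $n$-clustering by matching all colors to one of them, and bounds the resulting Earth Mover's distances. The second clusters that color. Treating the stages separately gives only $\alpha+4$. To reach $\alpha+2$, the proof shows that the color paying least in an optimal solution is good for both stages. The case $p=\infty$ is left to a remark, and general metrics are handled by an embedding.

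Our proof has one stage. It takes the mean of the inequality
\[
D(x,z(y))\le D(x,c)+D(c,y)+D(y,z(y)),
\]
where $x$ and $y$ share the center $c$ in an optimal fair solution and $z(y)$ is the unconstrained center of $y$. The intermediate $n$-clustering, the Earth Mover's distances between colors, the cheapest color, the separate case $p=\infty$ and the embedding all become unnecessary. Beyond the metric axioms, the only tool is Minkowski's inequality.

Since no color is singled out, only the total cost of the unconstrained solution matters. This gives a stronger statement at no extra effort (Corollary~\ref{cor:repair}). Section~\ref{sec:more} records two more consequences, which the main proof does not need.

\subsection{Related work}

\paragraph{Proofs Through a Cheapest Color}
The reduction of~\cite{BFLS20} also appears in a journal version~\cite{BFLMS21} and in lectures of Makarychev~\cite{Mak23}. Our statement numbers and comparisons refer to~\cite{BFLS20}, not to these two. From~\cite{BFLS20} we keep the ideas of trying every color and of ordering the points by their optimal centers. A cheapest-color argument with larger constants occurs already in Bercea et al.~\cite{BGK19}.

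Yang and Ding~\cite{YD24} obtain the corresponding ratio for $k$-sparse Wasserstein barycenters, a fractional version of the problem, and also allow outliers. Their analysis transports each color directly to the weighted centers of one color, as we do. It proceeds through two lemmas based on the triangle inequality for the Earth Mover's distance, and then takes the cheapest color.

Chakraborty et al.~\cite{CDKS22} give an $(\alpha+2)$-approximation for constrained aggregation in a metric space: replace each input by a nearby feasible solution and return the best one. The analysis of this scheme takes the input closest to the optimum; see also~\cite{CCDNN25}. Algorithm~\ref{alg:main} is an instance of the scheme, once fair clustering is recast as aggregation under the Earth Mover's distance and that distance is known to be a metric. Our contribution is therefore the analysis and not the algorithm.

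\paragraph{Making a Given Clustering Fair}
Bera et al.~\cite{BCFN19} and Bercea et al.~\cite{BGK19} show that the centers of any clustering $z$ admit a fair assignment of cost at most $\cost(z)+2\,\OPT$. The form of this bound and the detour through an optimal center are theirs. The cluster sizes of their assignment depend on the fair solution it is derived from, and their algorithms round a linear program, which may violate fairness by an additive term. We observe that for equally large colors the same bound holds with cluster sizes that can be read off $z$, so matchings suffice.

\paragraph{Averaging}
Averaging over a reference object is a classical device, used for instance in Gusfield's center-star alignment~\cite{Gus93}. It is applied to fair $n$-median in~\cite[Theorem~3]{BFLS20} and to Wasserstein barycenters by von Lindheim~\cite{vL22}. We apply it directly to the final $k$-clustering.

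\subsection{Preliminaries and Problem Definition}

Fix a metric space $(X,D)$ and an exponent $1\le p\le\infty$. The \emph{mean} of a finite family $(f_s)_{s\in S}$ of nonnegative numbers is
\[
\M_s f_s=\Big(\frac1{|S|}\sum_{s\in S}f_s^{\,p}\Big)^{1/p}\quad\text{if }p<\infty,
\qquad
\M_s f_s=\max_{s\in S}f_s\quad\text{if }p=\infty.
\]
It is a rescaled $p$-norm, so it is monotone and homogeneous and satisfies Minkowski's inequality $\M_s(f_s+g_s)\le\M_sf_s+\M_sg_s$. By the definition, a mean over several indices can be taken one index at a time, and an index on which the terms do not depend can be dropped.

The \emph{cost} of a map $\varphi:B\to X$ on a finite point set $B$ is $\cost(\varphi)=\M_{x\in B}D(x,\varphi(x))$. We call $\varphi$ a \emph{$k$-clustering} if it takes at most $k$ distinct values, its \emph{centers}. All point sets, including the image $\varphi(B)$, are counted with multiplicity.

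The input $A=A^{(1)}\uplus\dots\uplus A^{(\ell)}$ consists of $\ell$ \emph{colors} of $n$ points each. A $k$-clustering $\varphi$ of $A$ is \emph{fair} if each center receives equally many points of all colors, that is, if the multiset $\varphi(A^{(j)})$ is the same for all $j$. Let $\OPT$ be the infimum of the costs of fair $k$-clusterings. For $X=\mathbb R^d$ with the $q$-norm, these are the unconstrained and fair $(k,p,q)$-clustering problems of~\cite{BFLS20}. Our objective is theirs divided by $|B|^{1/p}$, which does not affect approximation ratios.

A \emph{min-cost perfect matching} between two $n$-point multisets is a bijection of least cost. Finding one is an assignment problem with weights $D^p$ if $p<\infty$, and a bottleneck assignment problem if $p=\infty$. As in~\cite{BFLS20}, we write $MCPM(n)$ for the time needed to compute the matching and its cost.

\section{Approximate Fair $k$-Clustering}

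\begin{theorem}\label{thm:main}
Let $A$ consist of $\ell$ colors of $n$ points each in a metric space, let $k\ge1$, and let $1\le p\le\infty$. Suppose that unconstrained $k$-clustering of $n$ points in this space can be $\alpha$-approximated in time $T$. Then Algorithm~\ref{alg:main} returns a fair $k$-clustering of cost at most $(\alpha+2)\,\OPT$ in time $O(\ell\cdot T+\ell^2\cdot MCPM(n))$.
\end{theorem}

With $X=(\mathbb R^d,\|\cdot\|_q)$ and $T=T(n,d,k,p,q)$, this contains~\cite[Theorem~2]{BFLS20}, where the running time is stated as $O(\ell^2\cdot MCPM(n)\cdot T)$.

\begin{algorithm}[h]
\caption{Fair $k$-Clustering with the Cluster Sizes of One Color}\label{alg:main}
\begin{algorithmic}[1]
\STATE Run the unconstrained algorithm on each color. Let $z(x)$ be the center it gives to $x\in A$.
\STATE For each $i$, define $\varphi_i:A\to X$ on each color $A^{(j)}$ as a min-cost perfect matching from $A^{(j)}$ to the multiset $z(A^{(i)})$.
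\STATE Return the cheapest of $\varphi_1,\dots,\varphi_\ell$.
\end{algorithmic}
\end{algorithm}

The idea is to write a fair solution as a table with one row per color, in which the points of each column share a center. If every point adopts the unconstrained center of the point in row $i$ of its column, we get a competitor for $\varphi_i$. We bound the mean cost of these $\ell$ competitors.

\begin{proof}
Each $\varphi_i$ maps all colors onto the same multiset $z(A^{(i)})$, which has at most $k$ distinct points. So $\varphi_i$ is a fair $k$-clustering. The running time is that of $\ell$ unconstrained calls and $\ell^2$ matchings.

Let $o$ be any fair $k$-clustering of $A$. Its restriction to a color is a $k$-clustering of that color, so on each color $z$ costs at most $\alpha$ times as much as $o$. Hence
\begin{equation}\label{eq:z}
\cost(z)\le\alpha\cost(o).
\end{equation}

Since $o$ is fair, we can number the points of each color $j$ as $a_{j1},\dots,a_{jn}$ so that $c_t=o(a_{jt})$ does not depend on $j$. The map $a_{jt}\mapsto z(a_{it})$ is a perfect matching from $A^{(j)}$ to $z(A^{(i)})$, and $\varphi_i$ uses a cheapest one. Therefore
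\begin{align}
\M_i\cost(\varphi_i)
&\le \M_{i,j,t}D\big(a_{jt},z(a_{it})\big)\label{eq:match}\\
&\le \M_{j,t}D(a_{jt},c_t)+\M_{i,t}D(c_t,a_{it})+\M_{i,t}D\big(a_{it},z(a_{it})\big)\notag\\
&=\cost(o)+\cost(o)+\cost(z).\label{eq:main}
\end{align}
The second line is the triangle inequality followed by Minkowski's inequality, with the unused index dropped from each mean. The cheapest $\varphi_i$ costs at most the mean on the left, which by~\eqref{eq:z} is at most $(\alpha+2)\cost(o)$.
\end{proof}

\begin{remark}
The bound~\eqref{eq:main} holds for every map $z:A\to X$. Feasibility of the $\varphi_i$ requires only that $z$ take at most $k$ values on each color. We may therefore replace Step~1 by any $k$-clustering of $A$, which proves the following.
\end{remark}

\begin{corollary}\label{cor:repair}
Given any $k$-clustering $z$ of $A$, Steps~2 and~3 return a fair $k$-clustering that uses only centers of $z$ and costs at most $\cost(z)+2\,\OPT$. In particular, a single run of an $\alpha$-approximation on all of $A$, ignoring the colors, also gives the ratio $\alpha+2$.
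\end{corollary}

\section{A Faster Algorithm and Fair $k$-Means}\label{sec:more}

\paragraph{A Random Color}
Because~\eqref{eq:main} bounds the mean cost of the candidates, it is enough to compute one of them.

\begin{corollary}
For a uniformly random $i$, the fair $k$-clustering $\varphi_i$ has expected cost at most $(\alpha+2)\,\OPT$ and can be computed in time $O(T+\ell\cdot MCPM(n))$. For $p=\infty$, the cost bound holds for every $i$.
\end{corollary}

\begin{proof}
Computing $\varphi_i$ takes one unconstrained call, on $A^{(i)}$, and $\ell$ matchings. The arithmetic mean of the numbers $\cost(\varphi_i)$ is at most $\M_i\cost(\varphi_i)$, and for $p=\infty$ the latter is their maximum. Now apply~\eqref{eq:z} and~\eqref{eq:main}.
\end{proof}

\paragraph{Fair $k$-Means}
Here $X$ is Euclidean space, $p=2$, and the objective is the square of the cost. The usual centroid identity sharpens the analysis.

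\begin{corollary}
Given a $\rho$-approximation for Euclidean $k$-means, Algorithm~\ref{alg:main} is a $(\rho+2\sqrt\rho+2)$-approximation for fair Euclidean $k$-means.
\end{corollary}

\begin{proof}
Use the notation from the proof of Theorem~\ref{thm:main}, with $\alpha=\sqrt\rho$. Let $m_t=\frac1\ell\sum_j a_{jt}$ and $v=\M_{j,t}\|a_{jt}-m_t\|$. Expanding the squares gives, for every point $y$,
\[
\frac1\ell\sum_j\|a_{jt}-y\|^2=\frac1\ell\sum_j\|a_{jt}-m_t\|^2+\|m_t-y\|^2 .
\]
Taking $y=c_t$ and averaging over $t$ shows that $v\le\cost(o)$. Taking $y=z(a_{it})$ and averaging over $i$ and $t$, we get from~\eqref{eq:match}
\[
\big(\M_i\cost(\varphi_i)\big)^2
\le v^2+\big(\M_{i,t}\|m_t-z(a_{it})\|\big)^2
\le v^2+\big(v+\cost(z)\big)^2 .
\]
The last step is the triangle inequality through $a_{it}$ followed by Minkowski's inequality. By~\eqref{eq:z}, the right side is at most $\big(1+(1+\sqrt\rho)^2\big)\cost(o)^2$.
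\end{proof}

For comparison, the ratio stated in~\cite[Remark~1]{BFLS20} is $\rho+2\sqrt{2\rho}+2$ for the best choice of its parameter, and Song, Mo and Ding~\cite{SMD25} prove $6\rho+2$. Cheng et al.~\cite{CMSD26} achieve $2\rho+1+\varepsilon$ for more general constraints, but their assignments are fractional or violate fairness by an additive term.

\section{Conclusion and Future Work}

The ratio $\alpha+2$ comes from a path of three edges, two paid for by the fair optimum and one by the unconstrained solution. Averaging over pairs of colors charges every point equally often, so the proof never has to find a good color.

Two questions remain. The argument does not lower the additive term $2$ in general metrics, and we do not know whether another reduction can. The argument also needs colors of equal size, so that the cluster sizes of one color can be imposed on all others. It would be interesting to know for which unequal proportions Corollary~\ref{cor:repair} has an analogue.

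\end{document}
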